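# Conic constraints as infinite programming problems: a sharp threshold for the existence of Lagrange multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which conic constraints can be rewritten, using auxiliary variables, as sign conditions on the coefficients in a Schauder basis without losing Lagrange multipliers. In Hilbert space this is possible for the cone of real positive semidefinite $d\times d$ matrices if and only if $d\le5$. For $d\le 5$ we construct an exact linear description satisfying Robinson's condition. For $d\ge6$ almost every rank-one objective has no multiplier, even if conditional bases and nonlinear constraints are allowed. We find the corresponding threshold for every symmetric cone and every space $\ell_p$. The proofs use nonnegative factorizations, a covering argument and the smoothing property of the Radon transform.

## 1. Introduction

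Let $E$ and $F$ be real Banach spaces, and let $(b_i)_{i\in\mathbb N}$ be a Schauder basis of $F$ with coefficient functionals $b_i^*$. A partition $\mathbb N=I_0\cup I_1$ determines the *basis cone*
$$K=\{y\in F\mid b_i^*(y)=0,\ i\in I_0,\quad b_i^*(y)\le0,\ i\in I_1\}.$$
Given $C^1$ maps $f_0:E\to\mathbb R$ and $G:E\to F$, the associated infinite programming problem is
$$\text{minimize } f_0(x)\quad\text{over}\quad \mathcal F=\{x\in E\mid G(x)\in K\}.\tag{P}$$

Bednarczuk, Leśniewski and Rutkowski [3] study the Abadie condition and the existence of Lagrange multipliers for (P) when $F$ is a Hilbert space with a Besselian and Hilbertian basis. They also record an example of Konyagin showing that the nonnegative cone of $L_2[0,1]$ is not a basis cone.

A cone which is not a basis cone may still be the feasible set of (P), or a projection of it. Indeed, every closed convex cone in a separable space is an intersection of countably many half-spaces. Such descriptions, however, tend to have no multipliers.

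**Example 1.1.** Let $C\subset\mathbb R^3$ be the circular cone, written as $\{u\mid g_i(u)\le0,\ i\in\mathbb N\}$ with $G=(g_i):\mathbb R^3\to\ell_2$ linear. Every $\phi$ in the dual cone $C^*$ attains its minimum over $C$ at $0$. A multiplier gives $\phi=-\sum\lambda_ig_i$ with $\lambda_i\ge0$. If $\phi$ spans an extreme ray of $C^*$, it must then be a multiple of some $g_i$. So only countably many extreme rays have multipliers.

This leads to the question studied here. *Which cones are projections of feasible sets of (P) for which Lagrange multipliers exist?* We obtain the following answers.

- In Hilbert space, the real semidefinite cone of order $d$ is such a projection exactly when $d\le5$. In $\ell_p$, with $1/p+1/q=1$, the condition is $d-2<2\max(p,q)$. Theorem 7.1 settles the question for all symmetric cones.
- In Hilbert space, every closed convex cone of dimension at most six is such a projection. In $\ell_1$, every finite-dimensional one is (Theorem 7.3).
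- The cone in Konyagin's example is such a projection in $\ell_1$, but in no reflexive space (Section 8).

The closest earlier work concerns finitely many auxiliary variables. Finitely many linear inequalities describe only polyhedral cones, so one either approximates or allows other cones. Ben-Tal and Nemirovski [4] found small polyhedral approximations of Lorentz cones, and lower bounds on the size of approximations of semidefinite constraints appear in [7, 11]. For exact descriptions the following is known.

**Theorem 1.2** ([10, Theorem 1]). *The real semidefinite cone of order $3$ is not a linear image of a linear section of a finite product of Lorentz cones.*

In (P) the number of constraints is no obstacle. What matters is that the slacks lie in $F$ and the multipliers in $F^*$. To our knowledge, exact descriptions under this requirement have not been considered before.

Several of our tools are borrowed.

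- The correspondence between descriptions and nonnegative factorizations is due to Yannakakis [22] and to Gouveia, Parrilo and Thomas [15]. Norms of such factorizations of finite matrices are studied in [12].
- The trees in Section 3 adapt the "tower of variables" of [4].
- Section 4 is a Whitney-type decomposition, related to the adaptive partitions of [8]. Proposition 5.3 is analogous to the counting of Macbeath regions, see e.g. [1].
- The estimate in Lemma 6.3 is of a classical kind, cf. [21]. Smoothing by Radon-type averages has been used to restrict Hilbert space factorizations in [18, 20], and in communication complexity in [17].

Section 2 contains the definitions. Section 3 turns a factorization into a description satisfying Robinson's condition. Section 4 obtains factorizations from a covering condition, which is verified in Section 5. Section 6 gives the obstruction to the existence of multipliers. The main result is proved in Section 7, and Section 8 returns to Konyagin's example.

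## 2. Preliminaries

For $1\le p\le\infty$, let $q$ be the conjugate exponent and put $p^\sharp=\max(p,q)$. We write $\ell_p^-$ for the cone of nonpositive sequences in $\ell_p$, over any countably infinite index set. The dual of a cone $C\subset V$ is $C^*=\{\phi\in V^*\mid\phi\ge0\text{ on }C\}$. A closed convex cone in $\mathbb R^n$ is *proper* if it has interior points and contains no line. The symbol $\lesssim$ denotes an inequality up to a constant depending only on the fixed data.

A *Lagrange multiplier* for $f_0$ at $x_0\in\mathcal F$ is a functional $\lambda$ in the normal cone
$$\mathcal N_K(G(x_0))=\{\lambda\in F^*\mid\lambda(y-G(x_0))\le0\text{ for all }y\in K\}$$
such that $Df_0(x_0)+\lambda\circ DG(x_0)=0$. The *Abadie condition* at $x_0$ is the equality $\mathcal T_{\mathcal F}(x_0)=DG(x_0)^{-1}\mathcal T_K(G(x_0))$, where $\mathcal T$ denotes the Bouligand tangent cone.

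**Definition 2.1.** Let $C$ be a closed convex cone in a Banach space $V$. A *linear representation* of $C$ over $K$ consists of a Banach space $E$ and bounded linear maps $G:E\to F$ and $\pi:E\to V$ with $\pi(\mathcal F)=C$. It is *regular* if $G(E)-K=F$.

**Theorem 2.2** ([23]; [6, Corollary 2.91 and Theorem 3.9]). *Suppose that Robinson's condition*
$$DG(x_0)E-\mathbb R_+(K-G(x_0))=F$$
*holds at $x_0\in\mathcal F$. Then the Abadie condition holds at $x_0$, and every $C^1$ objective with a local minimum on $\mathcal F$ at $x_0$ has a Lagrange multiplier.*

Since $K\subset K-G(x_0)$, a regular representation satisfies Robinson's condition at every feasible point.

**Remark 2.3.** Half-lines and linear spaces have obvious regular representations over $\ell_p^-$. Since $\ell_p^-\times\ell_p^-\cong\ell_p^-$, the class of cones with such a representation is closed under finite products.

Our negative results apply to a wider class of descriptions.

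**Definition 2.4.** A *reformulation* of $C$ over $K$ consists of a Banach space $E$, $C^1$ maps $G:E\to F$ and $\pi:E\to V$, and a point $x_0\in\mathcal F$, such that $\pi(x_0)=0$, $\pi(\mathcal F)\subset C$, and the following holds.

(L) For every $u\in C$ there are $t_n\downarrow0$ and $x_n\in\mathcal F$ with $\sup_n\|x_n-x_0\|/t_n<\infty$ and $\pi(x_n)/t_n\to u$.

Every linear representation is a reformulation with $x_0=0$. Condition (L) excludes substitutions such as $\pi(x)=xx^{\mathsf T}$ for a square matrix $x$, after which every objective is stationary at $0$.

### 2.1. Symmetric cones

Let $\mathbb D$ be $\mathbb R$, $\mathbb C$, the quaternions $\mathbb H$ or the octonions $\mathbb O$, and let $\alpha=\dim_{\mathbb R}\mathbb D$. For $d\ge3$, with $d=3$ if $\mathbb D=\mathbb O$, let $S^d_+(\mathbb D)$ be the cone of squares of Hermitian $d\times d$ matrices. The inner product is $\langle u,u'\rangle=\sum_{i,j}\langle u_{ij},u'_{ij}\rangle$.

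For $d=2$ we allow $\mathbb D$ to be any Euclidean space $\mathbb R^\alpha$, with the conventions $\bar z=z$ and $z\bar z=|z|^2$. This gives the Lorentz cones.

Every closed symmetric cone $C$ is linearly isomorphic to a product of half-lines and cones $S^d_+(\mathbb D)$ [9, Chapter V]. We put
$$m(S^d_+(\mathbb D))=\alpha(d-2),\qquad m(\mathbb R_+)=0,$$
and let $m(C)$ be the maximum over the factors of $C$.

**Fact 2.5** ([9, Chapters III–V], [2, Section 3]). *The cone $S^d_+(\mathbb D)$ is self-dual and is generated by the compact set $X$ of its primitive idempotents. The orthogonal automorphisms of the cone act transitively on $X$. The set $X$ consists of the matrices $\xi\xi^*/|\xi|^2$, where $\xi\in\mathbb D^d$ has some coordinate equal to $1$. One may also require $|\xi_i|\le1$ for all $i$.*

## 3. Factorization condition

A *generating set* of a proper cone $C$ is a compact subset of $C\setminus\{0\}$ whose finite nonnegative combinations fill $C$.

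**Definition 3.1.** Let $1\le p\le\infty$. A proper cone $C$ satisfies the *Factorization Condition* FC($p$) if there are generating sets $X$ of $C$ and $Y$ of $C^*$, constants $M>0$, $\theta\in(0,1)$, $L\in\mathbb N$, and maps
$$s^k:X\to\mathbb R_+^{2^{Lk}},\qquad\lambda^k:Y\to\mathbb R_+^{2^{Lk}},\qquad k\ge1,$$
such that for all $u\in X$ and $\phi\in Y$
$$\phi(u)=\sum_{k\ge1}\langle\lambda^k(\phi),s^k(u)\rangle,\qquad\|s^k(u)\|_p\le M\theta^k,\qquad\|\lambda^k(\phi)\|_q\le M\theta^k.$$

The definition is symmetric: $C$ satisfies FC($p$) if and only if $C^*$ satisfies FC($q$).

**Proposition 3.2.** *Let $1\le p<\infty$. If a proper cone $C\subset\mathbb R^n$ satisfies* FC($p$), *then it has a regular representation over $\ell_p^-$, with $E$ isomorphic to a closed subspace of $\ell_p$.*

*Proof.* Choose $e\in\operatorname{int}C$ with $\phi(e)\ge1$ on $Y$. Choose $0<\beta<\beta'<1$ with $\gamma:=\theta\beta^{-L}<1$. A sufficiently fine finite net $\Theta$ in the sphere of radius $\beta'$ of $(\mathbb R^2,\|\cdot\|_q)$ satisfies
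$$\beta\|w\|_p\le\max_{\vartheta\in\Theta}\langle\vartheta,w\rangle\le\beta'\|w\|_p,\qquad w\in\mathbb R^2.\tag{3.1}$$

For each $k\geq 1$ take a complete binary tree of depth $Lk$ with root $o_k$, and identify its leaves with the coordinates of $\mathbb R^{2^{Lk}}$. The children of an inner vertex $\sigma$ are denoted by $\sigma',\sigma''$.

The variables are $u\in\mathbb R^n$, a sequence $z\in\ell_p$ indexed by all leaves, and a sequence $\tau\in\ell_p$ indexed by all vertices. Let $z^k,\tau^k$ be their restrictions to the leaves of the $k$th tree. Define the closed subspace
$$E=\Big\{(u,z,\tau)\ \Big|\ \phi(u)=\sum_k\langle\lambda^k(\phi),z^k\rangle\text{ for all }\phi\in Y\Big\}.$$
The constraints are
$$z_i+\tau_i\ge0\quad(i\text{ a leaf}),\qquad\tau_\sigma-\langle\vartheta,(\tau_{\sigma'},\tau_{\sigma''})\rangle\ge0\quad(\sigma\text{ inner},\ \vartheta\in\Theta).\tag{3.2}$$
Their left-hand sides define a bounded operator $-G:E\to\ell_p$. Put
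$$\pi(u,z,\tau)=u+M\Big(\sum_k\gamma^k\tau_{o_k}\Big)e.$$

*Step 1: $\pi(\mathcal F)=C$.* For $u\in X$ the point $(u,(s^k(u))_k,0)$ is feasible and is mapped to $u$. Hence $C\subset\pi(\mathcal F)$.

Conversely, let $(u,z,\tau)$ be feasible. By (3.1) and (3.2), $\tau_\sigma\ge\beta\|(\tau_{\sigma'},\tau_{\sigma''})\|_p$ at each inner vertex. Induction gives $\tau_{o_k}\ge\beta^{Lk}\|\tau^k\|_p\ge0$. Therefore, for $\phi\in Y$,
$$\phi(u)\ge-\sum_k\langle\lambda^k(\phi),\tau^k\rangle\ge-M\sum_k\theta^k\|\tau^k\|_p\ge-M\sum_k\gamma^k\tau_{o_k}.$$
Thus $\phi(\pi(u,z,\tau))\ge0$ for all $\phi\in Y$, so $\pi(u,z,\tau)\in C$.

*Step 2: regularity.* Let $\zeta\in\ell_p$ be indexed by the constraints. Put $\hat\zeta_i=|\zeta_i|$ at leaves and $\hat\zeta_\sigma=\max_\vartheta|\zeta_{\sigma,\vartheta}|$ at inner vertices. Starting from the leaves, define
$$\tau_i=\hat\zeta_i,\qquad\tau_\sigma=\beta'\|(\tau_{\sigma'},\tau_{\sigma''})\|_p+\hat\zeta_\sigma.$$
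On each of the finite trees, Minkowski's inequality gives $\|\tau\|_p\le\beta'\|\tau\|_p+\|\hat\zeta\|_p$, that is, $\|\tau\|_p\le\|\hat\zeta\|_p/(1-\beta')$. Summing $p$th powers over the trees shows that $\tau\in\ell_p$.

The point $x=(0,0,\tau)$ lies in $E$, and $-Gx\ge|\zeta|$ by (3.1). Hence $Gx-\zeta\in\ell_p^-$, and so $\zeta\in G(E)-\ell_p^-$. $\square$

## 4. Covering condition and factorizations

Let $X,Y$ be generating sets of a proper cone $C\subset\mathbb R^n$ and of $C^*$. For $\delta>0$ and $c\in X$ define
$$\rho_\delta(u,u')=\max_{\phi\in Y}\Big|\log\frac{\phi(u)+\delta}{\phi(u')+\delta}\Big|,\qquad\|v\|_{c,\delta}=\max_{\phi\in Y}\frac{|\phi(v)|}{\phi(c)+\delta}.$$
The first is a metric on $X$, a regularized form of Thompson's metric, and it is nonincreasing in $\delta$. The second is a norm on $\mathbb R^n$.

**Definition 4.1.** The cone $C$ satisfies the *Covering Condition* CC($m$) if $X$ and $Y$ can be chosen so that the following holds for each $\kappa\in(0,1)$. Every subset of $\{u\in X\mid\phi(u)\le8\delta\}$ which is $\kappa$-separated for $\rho_\delta$ has $O(\delta^{-m/2})$ elements as $\delta\downarrow0$, uniformly in $\phi\in Y$.

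**Proposition 4.2.** *Let $1\le p\le\infty$. If $C$ satisfies* CC($m$) *with $m<2q$, then it satisfies* FC($p$).

*Proof.* Put $\delta_k=4^{-k}\max_{X\times Y}\phi(u)$ for $k\ge0$. Define $\kappa$ by $e^\kappa=1+\frac1{4n}\le\frac54$. Let $X_k$ be a maximal $\kappa$-separated subset of $(X,\rho_{\delta_k})$. Since $\rho_\delta(u,u')\lesssim|u-u'|/\delta$, we have $|X_k|\lesssim4^{nk}$.

For $u\in X$ choose $c_k(u)\in X_k$ within $\rho_{\delta_k}$-distance $\kappa$ of $u$. With $c=c_k(u)$, we have
$$\|u-c\|_{c,\delta_k}\le\frac1{4n},\qquad\frac45\le\frac{\phi(u)+\delta_k}{\phi(c)+\delta_k}\le\frac54\quad(\phi\in Y).\tag{4.1}$$

*Step 1: a stopping level.* Call $(u,\phi)$ *resolved at level $k$* if $\phi(c_k(u))>\delta_k$. No pair is resolved at level $0$. By (4.1),
$$\phi(u)>\tfrac32\delta_k\ \Longrightarrow\ (u,\phi)\text{ is resolved at level }k\ \Longrightarrow\ \phi(u)>\tfrac35\delta_k.\tag{4.2}$$
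Since $\frac35\delta_k>\frac32\delta_{k+1}$, a resolved pair stays resolved at all later levels. Hence, if $\phi(u)>0$, there is exactly one $k\ge1$ with
$$\phi(c_{k-1}(u))\le\delta_{k-1},\qquad\phi(c_k(u))>\delta_k.\tag{4.3}$$
If $\phi(u)=0$, there is none.

*Step 2: the factors.* For each $c\in X_k$ fix an Auerbach basis $v_1,\dots,v_n$ for $\|\cdot\|_{c,\delta_k}$. This means that the $v_j$ and their coefficient functionals $v_j^*$ all have norm one. Let
$$P_k=\{(c_{k-1}(u),c_k(u))\mid u\in X\}.$$
For an index $i=(c',c,j,\varepsilon)$ with $(c',c)\in P_k$, $1\le j\le n$ and $\varepsilon=\pm1$, put
$$s^k_i(u)=\frac1{2n}+\varepsilon v_j^*(u-c)\qquad\text{if }(c_{k-1}(u),c_k(u))=(c',c),$$
$$\lambda_i^k(\phi)=\phi\Big(c+\frac\varepsilon2v_j\Big)\qquad\text{if }\phi(c')\le\delta_{k-1}\text{ and }\phi(c)>\delta_k.$$
In all other cases these quantities are zero.

By (4.1), $s^k(u)\ge0$ and $\|s^k(u)\|_1=1$. If $\phi(c)>\delta_k$, then $|\phi(v_j)|\le\phi(c)+\delta_k<2\phi(c)$. Hence $0\le\lambda_i^k(\phi)\le2\phi(c)$. Moreover,
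$$\sum_{j,\varepsilon}\Big(\frac1{2n}+\varepsilon v_j^*(u-c)\Big)\Big(c+\frac\varepsilon2v_j\Big)=u.$$
So $\langle\lambda^k(\phi),s^k(u)\rangle$ equals $\phi(u)$ when (4.3) holds, and equals $0$ otherwise. By Step 1, the sum over $k$ is $\phi(u)$.

*Step 3: the size of $\lambda^k$.* Suppose that $\lambda^k_i(\phi)\ne0$, and let $u$ be a point producing the pair $(c',c)$. Then (4.2) gives $\phi(u)\le\frac32\delta_{k-1}=6\delta_k$, and (4.1) gives $\phi(c)\le8\delta_k$. Therefore $\lambda_i^k(\phi)\le16\delta_k$. By CC($m$), only $\lesssim\delta_k^{-m/2}$ points $c$ occur for a given $\phi$.

Now fix $c$. If $(c',c)\in P_k$, then $\rho_{\delta_{k-1}}(c',c)\le2\kappa$, and $e^{2\kappa}<2$. All such points $c'$ thus lie in the unit ball of $\|\cdot\|_{c,\delta_{k-1}}$ around $c$. Any two of them satisfy
$$\kappa\le\rho_{\delta_{k-1}}(c',c'')\le2\|c'-c''\|_{c,\delta_{k-1}}.$$
By comparison of volumes, there are at most $(1+4/\kappa)^n$ of them. Consequently,
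$$\|\lambda^k(\phi)\|_q\lesssim\delta_k^{\,1-m/(2q)}\lesssim\theta^{2k},\qquad\theta:=2^{-(1-m/(2q))}<1.$$

Finally, replace $s^k$ by $\theta^ks^k$ and $\lambda^k$ by $\theta^{-k}\lambda^k$. The number of indices at level $k$ is at most $2n|X_{k-1}||X_k|\le2^{Lk}$ for a suitable $L$, and we pad with zeros. $\square$

**Corollary 4.3.** *Let $1\le p<\infty$. If both $C$ and $C^*$ satisfy* CC($m$) *with $m<2p^\sharp$, then $C$ has a regular representation over $\ell_p^-$.*

*Proof.* If $m<2q$, then $C$ satisfies FC($p$). If $m<2p$, then $C^*$ satisfies FC($q$), which is the same condition. Apply Proposition 3.2. $\square$

## 5. Cones satisfying the covering condition

**Proposition 5.1.** *The cone $S^d_+(\mathbb D)$ satisfies* CC($m$) *with $m=\alpha(d-2)$.*

*Proof.* Take $X=Y$ as in Fact 2.5. This set is covered by the images of the $d$ sets
$$U_j=\{\xi\in\mathbb D^d\mid\xi_j=1,\ |\xi_i|\le1\text{ for all }i\}$$
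under the map $u(\xi)=\xi\xi^*/|\xi|^2$.

For $\phi\in Y$, the function $\langle\phi,\xi\xi^*\rangle$ is a nonnegative polynomial of degree at most two on the affine space $\{\xi_j=1\}$. Its coefficients are bounded independently of $\phi$. It is therefore the squared Euclidean norm of an affine map with uniformly bounded coefficients. It follows that $\langle\phi,u(\xi)\rangle^{1/2}$ is Lipschitz on $U_j$, uniformly in $\phi$. The function $t\mapsto\log(t^2+\delta)$ has Lipschitz constant $\delta^{-1/2}$, so
$$\rho_\delta(u(\xi),u(\xi'))\lesssim\delta^{-1/2}|\xi-\xi'|,\qquad\xi,\xi'\in U_j.\tag{5.1}$$

By transitivity, it suffices to check Definition 4.1 for $\phi=\operatorname{diag}(1,0,\dots,0)$. The inequality $\langle\phi,u(\xi)\rangle\le8\delta$ then gives $|\xi_1|\le\sqrt{8d\delta}$. For small $\delta$ this forces $j\ne1$. The remaining $d-2$ coordinates range over a bounded subset of $\mathbb R^m$. By (5.1), $\kappa$-separated points have parameters at mutual distance $\gtrsim\sqrt\delta$. So there are $O(\delta^{-m/2})$ of them. $\square$

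For general cones we use a self-concordant barrier.

**Theorem 5.2** ([19, Theorems 2.1.1 and 2.5.1, Proposition 2.3.2]). *Every bounded open convex subset $\Omega$ of a Euclidean space carries a $C^3$ function $\Phi$ with positive definite Hessian and the following properties. Here $|h|_w=(D^2\Phi(w)[h,h])^{1/2}$ and $\nu$ is a constant.*

(B1) *If $w\in\Omega$ and $|h|_w<1$, then $w+h\in\Omega$ and $D^2\Phi(w+h)\succeq(1-|h|_w)^2D^2\Phi(w)$.*

(B2) *If $w\in\Omega$ and $w\pm h\in\overline\Omega$, then $|D\Phi(w)h|\le\nu$ and $|h|_w\le\nu$.*

**Proposition 5.3.** *Every proper cone $C\subset\mathbb R^n$, $n\ge3$, satisfies* CC($m$) *for all $m>n-3$.*

*Proof.* Let $X$ be a compact convex base of $C$ and let $\Omega$ be its relative interior. Fix $e\in\Omega$ and put $Y=\{\phi\in C^*\mid\phi(e)=1\}$. We work in the $(n-1)$-dimensional affine hull of $X$, with the measure
$$d\mu=(\det D^2\Phi(w))^{1/2}\,dw.$$

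*Step 1: reduction to a volume.* Fix $\phi\in Y$, $\delta<1/36$, and a nonempty $\kappa$-separated set as in Definition 4.1. To each of its points $u$ assign $w=(u+\delta e)/(1+\delta)$. Then $\phi(w)\le9\delta$ and $\operatorname{dist}(w,\partial\Omega)\ge2c\delta$, where $c>0$ depends only on $\Omega$ and $e$. Also
$$\rho_\delta(u,u')=\max_{\psi\in Y}|\log(\psi(w)/\psi(w'))|.$$

Consider the ellipsoids $\{w+h\mid|h|_w\le r\}$ with $r=\kappa/8$. For such $h$, (B1) gives $w\pm h/r\in X$, so $|\psi(h)|\le r\psi(w)$ for all $\psi\in Y$. If two of the ellipsoids met, the corresponding points would have $\rho_\delta$-distance at most $4r<\kappa$. Hence they are disjoint.

By (B1), the $\mu$-measure of each ellipsoid is bounded below by a positive constant depending on $n$ and $\kappa$. Since the distance to $\partial\Omega$ is concave on $X$, all the ellipsoids lie in
$$\Sigma=\{w\in\Omega\mid\operatorname{dist}(w,\partial\Omega)\ge c\delta,\ \phi(w)\le18\delta\}.$$
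It remains to bound $\mu(\Sigma)$.

*Step 2: slicing.* We have $\phi(e)=1$ and $0\le\phi\le\frac12$ on $\Sigma$. Thus the gradient of $\phi$ has length at least $1/(2\operatorname{diam}\Omega)$, and $\Sigma$ lies between two level hyperplanes of $\phi$ at distance $O(\delta)$.

Let $\Phi_H$ be the restriction of $\Phi$ to a level hyperplane $H$. By (B2), $\|D^2\Phi\|\lesssim\delta^{-2}$ on $\Sigma$. Fischer's determinant inequality therefore gives $\det D^2\Phi\lesssim\delta^{-2}\det D^2\Phi_H$ on $\Sigma\cap H$. Hence
$$\mu(\Sigma)\lesssim\sup_H\int_{\Sigma\cap H}(\det D^2\Phi_H)^{1/2}.$$

Let $W_\eta$ consist of the points of $\Omega\cap H$ whose distance to the relative boundary of $\Omega\cap H$ lies in $[\eta,2\eta)$. The slice is convex and has bounded diameter, so the $(n-2)$-dimensional volume of $W_\eta$ is $O(\eta)$.

The map $\nabla\Phi_H$ is injective, and by (B2) it sends $W_\eta$ into a ball of radius $\nu/\eta$. Therefore $\int_{W_\eta}\det D^2\Phi_H\lesssim\eta^{-(n-2)}$. The Cauchy–Schwarz inequality gives
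$$\int_{W_\eta}(\det D^2\Phi_H)^{1/2}\lesssim\eta^{-(n-3)/2}.$$
The set $\Sigma\cap H$ is covered by $O(\log(1/\delta))$ layers $W_\eta$ with $\eta\ge c\delta$. Thus $\mu(\Sigma)\lesssim\delta^{-(n-3)/2}\log(1/\delta)$. $\square$

## 6. Nonnegative expansions and the Radon transform

We first show that multipliers produce an expansion with nonnegative terms. Given a reformulation of $C$, put
$$\Lambda=\{(\phi,\lambda)\in V^*\times\mathcal N_K(G(x_0))\mid\phi\circ D\pi(x_0)+\lambda\circ DG(x_0)=0\},$$
$$Z=\{(u,z)\in V\times F\mid-z\in\mathcal T_K(G(x_0)),\ \ \phi(u)=\lambda(z)\text{ for all }(\phi,\lambda)\in\Lambda\}.$$
Both sets are closed and convex. The relation $(\phi,\lambda)\in\Lambda$ says that $\lambda$ is a multiplier for $\phi\circ\pi$ at $x_0$.

**Lemma 6.1.** *Let $F$ be reflexive. For each $u\in C$ there is $z$ with $(u,z)\in Z$. For all $(u,z)\in Z$ and $(\phi,\lambda)\in\Lambda$,*
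$$\phi(u)=\sum_ib_i^*(z)\lambda(b_i),\qquad b_i^*(z)\lambda(b_i)\ge0\quad\text{for every }i.\tag{6.1}$$

*Proof.* Take $x_n,t_n$ from (L), and put
$$h_n=\frac{x_n-x_0}{t_n},\qquad z_n=\frac{G(x_0)-G(x_n)}{t_n}.$$
Since $(h_n)$ is bounded, Fréchet differentiability gives $D\pi(x_0)h_n\to u$ and $z_n+DG(x_0)h_n\to0$. A subsequence of $(z_n)$ therefore converges weakly to some $z$.

The cone $\mathcal T_K(G(x_0))$ is the closure of the convex cone $\mathbb R_+(K-G(x_0))$, so it contains $-z$. For $(\phi,\lambda)\in\Lambda$ we get $\lambda(z)=\lim\phi(D\pi(x_0)h_n)=\phi(u)$. Thus $(u,z)\in Z$.

The equality in (6.1) follows by expanding $z$ in the basis. For the signs there are three cases.

- If $i\in I_0$, then $b_i^*(z)=0$.
- If $i\in I_1$ and $b_i^*(G(x_0))<0$, then $G(x_0)\pm\varepsilon b_i\in K$ for small $\varepsilon$, so $\lambda(b_i)=0$.
- If $i\in I_1$ and $b_i^*(G(x_0))=0$, then $b_i^*(z)\ge0$. Also $G(x_0)-b_i\in K$, so $\lambda(b_i)\ge0$. $\square$

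Now let $C=S^d_+(\mathbb D)$ with $d\ge3$, and let $m=\alpha(d-2)$. For points $\omega=(a,t)$ and $\omega'=(a',t')$ of $\mathbb D^{d-2}\times\mathbb D=\mathbb R^m\times\mathbb R^\alpha$, define
$$u(\omega)=\xi\xi^*,\quad\xi=(a,t,1),\qquad\qquad\phi(\omega')=\eta\eta^*,\quad\eta=(a',1,-\overline{t'}).$$
Both matrices lie in $C=C^*$. With $a'\cdot a=\sum_j\overline{a'_j}\,a_j$, we have
$$\langle\phi(\omega'),u(\omega)\rangle=|v(\omega,\omega')|^2,\qquad v(\omega,\omega')=a'\cdot a+t-t'.\tag{6.2}$$
For associative $\mathbb D$, both sides equal $|\eta^*\xi|^2$. For $\mathbb D=\mathbb O$, both sides equal
$$|a|^2|a'|^2+|t-t'|^2+2\langle a,a'(t-t')\rangle,$$
by the identities $\langle\bar xy,z\rangle=\langle y,xz\rangle=\langle y\bar z,x\rangle$.

We test (6.1) against approximations of the Laplacian in the variable $v$ at $v=0$. Fix an even function $\chi\in C_c^\infty(\mathbb R^\alpha)$ with integral $1$, and put
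$$\psi_N(w)=N^{\alpha+2}(\Delta\chi)(Nw),\qquad J_N(f,g)=\iint\psi_N(v(\omega,\omega'))f(\omega)g(\omega')\,d\omega\,d\omega'.$$

The next fact is needed only for $p\ne2$. In it, $H^s_p$ is the Bessel potential space on $\mathbb R^\alpha$. The local Hardy space $h_1=F^0_{1,2}$ is a Banach space on which translations act isometrically and continuously.

**Fact 6.2** ([13, Sections 8 and 12], [5, Theorem 5.1.2]). *Let $B\subset\mathbb R^m$ be a ball, $1<p<2$ and $s\ge0$. Complex interpolation with parameter $2/q$ gives*
$$[L_1(B;h_1),L_2(B;H_2^s)]_{2/q}=L_p(B;H_p^{2s/q}).$$

**Lemma 6.3.** *Let $1<p<\infty$ and $m\ge2p^\sharp$, and let $A,A'\subset\mathbb R^{m+\alpha}$ be compact. Then*
$$\sup_N|J_N(f,g)|\lesssim\|f\|_p\|g\|_q,\qquad f\in L_p(A),\ g\in L_q(A').$$
*If $F$ is isomorphic to a closed subspace of $L_p[0,1]$, the same holds for $f\in L_p(A;F)$ and $g\in L_q(A';F^*)$, with the product replaced by the duality pairing.*

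*Proof.* Choose a ball $B$ with $A\cup A'\subset B\times\mathbb R^\alpha$, and consider the Radon transform
$$Rf(a',t')=\int_Bf(a,t'-a'\cdot a)\,da,\qquad a'\in B.$$
Then $J_N(f,g)=\int g\,T_Nf$, where
$$T_Nf(a',t')=\int\psi_N(w)\,Rf(a',t'+w)\,dw.$$
This is the convolution in $t'$ of $\Delta_{t'}Rf$ with $N^\alpha\chi(N\,\cdot)$, a kernel whose $L_1$ norm does not depend on $N$. It therefore suffices to bound $\Delta_{t'}R$ on $L_p(B\times\mathbb R^\alpha)$.

Take the Fourier transform in the last variable:
$$\widehat{Rf}(a',\tau)=\int_Be^{-i\langle\tau,a'\cdot a\rangle}\hat f(a,\tau)\,da.$$
The matrix of the bilinear form $\langle\tau,a'\cdot a\rangle=\sum_j\langle a_j'\tau,a_j\rangle$ is $|\tau|$ times an orthogonal matrix. By Plancherel's theorem, for fixed $\tau$ this integral operator on $L_2(B)$ has norm at most $(2\pi/|\tau|)^{m/2}$. Its norm is also at most the volume of $B$. Hence
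$$R:L_2(B;L_2)\to L_2(B;H_2^{m/2})$$
is bounded. This settles the case $p=2$.

The function $Rf(a',\cdot)$ is an integral of translates of the functions $f(a,\cdot)$. So $R$ is also bounded on $L_1(B;h_1)$. For $1<p<2$, Fact 6.2 shows that
$$R:L_p(B;L_p)\to L_p(B;H_p^{m/q})$$
is bounded. Since $m/q\ge2$, the required estimate follows.

For $p>2$, exchange $\omega$ and $\omega'$. The function $-v$ has the same form as $v$ in the exchanged variables, and the matrix of the new bilinear form is again $|\tau|$ times an orthogonal matrix. The argument above therefore applies with the exponent $q<2$.

Finally, the scalar estimate says that the operators $T_N:L_p(A)\to L_p(A')$ are uniformly bounded. By Fubini's theorem, they have the same bound on functions with values in $L_p[0,1]$, and hence in any of its closed subspaces. Hölder's inequality gives the last assertion. $\square$

**Proposition 6.4.** *Let $1<p<\infty$ and $\alpha(d-2)\ge2p^\sharp$. Let $F$ be isomorphic to a closed subspace of $L_p[0,1]$, and let $K$ be a basis cone for any Schauder basis of $F$. In every reformulation of $S^d_+(\mathbb D)$ over $K$, for almost every $\omega'$, the objective $\langle\phi(\omega'),\pi(\cdot)\rangle$ has no Lagrange multiplier at its minimizer $x_0$.*

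*Proof.* The spaces $F$ and $F^*$ are separable and reflexive. The sets
$$\{(\omega,z)\mid(u(\omega),z)\in Z\},\qquad\{(\omega',\lambda)\mid(\phi(\omega'),\lambda)\in\Lambda\}$$
are closed. By the Jankov–von Neumann theorem and the measurability of analytic sets [16, Theorems 18.1 and 21.10], their projections to $\mathbb R^{m+\alpha}$ are Lebesgue measurable and carry measurable selections $z(\omega)$ and $\lambda(\omega')$. By Lemma 6.1, $z(\omega)$ is defined everywhere.

Suppose that $\lambda(\omega')$ is defined on a set of positive measure. By Lusin's theorem, it is continuous on a compact set $A'$ of positive measure. For a compact set $A$ put
$$h(w)=\int_{A'}\int_{\mathbb R^m}\mathbf 1_A(a,t'+w-a'\cdot a)\,da\,d\omega'.$$
The inner integral is a bounded function of $(a',t'+w)$, and translations of $\mathbf 1_{A'}$ are continuous in $L_1$. Hence $h$ is continuous.

By Lusin's theorem again, $\mathbb R^{m+\alpha}$ is exhausted, up to a null set, by increasing compact sets on which $z$ is continuous. For fixed $a'$, the map $(a,t')\mapsto(a,t'-a'\cdot a)$ preserves measure. By monotone convergence we can thus choose $A$ among these compact sets so that $h(0)>0$.

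Restrict $z$ to $A$ and $\lambda$ to $A'$. We compute the limit of $J_N(z,\lambda)$ in two ways.

*Step 1: the whole pairing.* By (6.2), $\lambda(\omega')(z(\omega))=|v(\omega,\omega')|^2$. Replacing the variable $t$ by $w=v(\omega,\omega')$, we obtain
$$J_N(z,\lambda)=\int\psi_N(w)|w|^2h(w)\,dw=\int\Delta\chi(w)\,|w|^2h(w/N)\,dw\longrightarrow2\alpha\,h(0)>0.\tag{6.3}$$

*Step 2: term by term.* Fix $i$, and put $f(\omega)=b_i^*(z(\omega))$ and $g(\omega')=\lambda(\omega')(b_i)$. By (6.1),
$$0\le f(\omega)g(\omega')\le|v(\omega,\omega')|^2\qquad\text{on }A\times A'.$$
Let $f_\varepsilon=f\mathbf 1_{\{|f|\ge\varepsilon\}}$ and $g_\varepsilon=g\mathbf 1_{\{|g|\ge\varepsilon\}}$. Wherever $f_\varepsilon(\omega)g_\varepsilon(\omega')\ne0$, we have $|v|\ge\varepsilon$. So $J_N(f_\varepsilon,g_\varepsilon)=0$ for large $N$. By Lemma 6.3,
$$\sup_N|J_N(f,g)-J_N(f_\varepsilon,g_\varepsilon)|=O(\varepsilon).$$
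Hence $J_N(f,g)\to0$.

Now let $z^{(n)}=z-\sum_{i\le n}b_i^*(z)b_i$. The partial sum projections of a Schauder basis are uniformly bounded, so $z^{(n)}\to0$ in $L_p(A;F)$ by dominated convergence. Each of the first $n$ terms contributes zero in the limit. The vector-valued part of Lemma 6.3 therefore gives
$$\limsup_N|J_N(z,\lambda)|=\limsup_N|J_N(z^{(n)},\lambda)|\lesssim\|z^{(n)}\|_{L_p(A;F)}.$$
Letting $n\to\infty$, we get $J_N(z,\lambda)\to0$. This contradicts (6.3). $\square$

## 7. Main result

**Theorem 7.1.** *Let $C$ be a closed symmetric cone and let $1<p<\infty$. The following are equivalent.*

(i) *$C$ has a regular linear representation over $\ell_p^-$.*

(ii) *$C$ has a reformulation over a basis cone of some space isomorphic to a closed subspace of $L_p[0,1]$, in which every objective $\phi\circ\pi$, $\phi\in C^*$, has a Lagrange multiplier at $x_0$.*

(iii) *$m(C)<2\max(p,q)$.*

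*In case* (i), *the Abadie condition holds at every feasible point, and every $C^1$ objective on $E$ has a Lagrange multiplier at each of its local minimizers.*

*Proof.* The last assertion and (i)$\Rightarrow$(ii) follow from Theorem 2.2, since $\ell_p$ embeds in $L_p[0,1]$.

Assume (ii). Composing $\pi$ with the projection onto a factor of $C$ shows that each factor also satisfies (ii). By Proposition 6.4, no factor has $\alpha(d-2)\ge2p^\sharp$. This is (iii).

Assume (iii). Each factor $S^d_+(\mathbb D)$ is self-dual, so Proposition 5.1 and Corollary 4.3 give it a regular representation over $\ell_p^-$. Remark 2.3 then gives (i). $\square$

**Corollary 7.2.** *Let $C$ be an irreducible closed symmetric cone.*

(a) *Suppose that $C$ is a half-line, a Lorentz cone, $S^d_+(\mathbb R)$ with $d\le5$, or $S^3_+(\mathbb C)$. Then there are bounded linear maps $G:\ell_2\to\ell_2$ and $\pi:\ell_2\to\operatorname{span}C$ with*
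$$C=\{\pi x\mid Gx\le0\},\qquad G(\ell_2)-\ell_2^-=\ell_2.$$

(b) *In all other cases, every reformulation of $C$ over any basis cone of a Hilbert space has an objective $\phi\circ\pi$, $\phi\in C^*$, with no Lagrange multiplier at its minimizer $x_0$.*

*Proof.* The cones in (a) are those with $m(C)<4$. For $p=2$, the space $E$ of Proposition 3.2 is a separable infinite-dimensional Hilbert space. Apply Theorem 7.1. $\square$

In case (b), no constraint qualification that guarantees multipliers can hold at $x_0$. For a linear representation, the Abadie condition at $0$ is automatic. What fails is then the weak* closedness of $DG(0)^*\mathcal N_K(0)$, which is assumed in the multiplier rule of [3, Section 8].

Theorem 7.1 also shows that $S^6_+(\mathbb R)$ has a regular representation over $\ell_p^-$ for every $p\in(1,\infty)$ except $p=2$.

Without symmetry we have a sufficient condition in terms of the dimension alone.

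**Theorem 7.3.** *Let $1\le p<\infty$. Every closed convex cone of finite dimension $n<3+2\max(p,q)$ has a regular representation over $\ell_p^-$. This covers all $n\le6$ when $p=2$, and all $n$ when $p=1$.*

*Proof.* Within its span, the cone is the product of a linear space and a proper cone. A proper cone of dimension at most two is a product of half-lines. By Remark 2.3, we may thus assume that the cone is proper and $n\ge3$. Choose $m$ with $n-3<m<2p^\sharp$. Apply Proposition 5.3 to the cone and to its dual, and then use Corollary 4.3. $\square$

**Remark 7.4.** The cone $S^3_+(\mathbb H)$ has dimension $15$. So the least dimension of a closed convex cone with no regular representation over $\ell_2^-$ lies between $7$ and $15$. We have not determined it.

## 8. Konyagin's example and Lagrange multipliers

Let $L_2^+$ be the nonnegative cone of $L_2[0,1]$. Although it is not a basis cone, nonnegative Schauder bases of $L_2$ do exist [14], so one might hope to describe it using a conditional basis and auxiliary variables. In a reflexive space this cannot be done while keeping the multipliers.

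**Proposition 8.1.** *Let $F$ be reflexive. In every reformulation of $L_2^+$ over a basis cone of $F$, some objective $\phi\circ\pi$ with $\phi\in L_2^+$ has no Lagrange multiplier at $x_0$.*

*Proof.* Suppose otherwise. For each measurable $A\subset[0,1]$, choose $z_A$ and $\lambda_A$ with
$$(\mathbf 1_A,z_A)\in Z,\qquad(1-\mathbf 1_A,\lambda_A)\in\Lambda.$$
Since $\int\mathbf 1_A(1-\mathbf 1_A)=0$, formula (6.1) gives
$$b_i^*(z_A)\lambda_A(b_i)=0\quad\text{for all }i.\tag{8.1}$$

Measurable sets modulo null sets form a complete metric space with distance $|A\triangle A'|$. By Baire's theorem there is $l$ such that the family of sets $A$ with $\|z_A\|,\|\lambda_A\|\le l$ is dense in some ball. Let $A_0$ be the centre of that ball, and let $Q$ be a nondegenerate interval shorter than its radius.

Let $r_n$ be the Rademacher functions. Choose $A_n$ in the family within distance $1/n$ of $(A_0\setminus Q)\cup(Q\cap\{r_n>0\})$. Then $\mathbf 1_{A_n}$ converges weakly to
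$$u=\mathbf 1_{A_0\setminus Q}+\tfrac12\mathbf 1_Q.$$
Along a subsequence, $z_{A_n}$ and $\lambda_{A_n}$ converge weakly to some $z$ and $\lambda$. The sets $Z$ and $\Lambda$ are weakly closed, so $(u,z)\in Z$ and $(1-u,\lambda)\in\Lambda$.

For each $i$, (8.1) passes to the limit. By (6.1), $\int u(1-u)=0$. But this integral equals $|Q|/4$. $\square$

In $\ell_1$ there is no such obstruction.

**Proposition 8.2.** *Every closed convex cone $C$ in a separable Banach space $V$ has a linear representation over $\ell_1^-$ in which every objective $f\circ\pi$, with $f:V\to\mathbb R$ of class $C^1$, has a Lagrange multiplier at each local minimizer.*

*Proof.* The set $Y=\{\phi\in C^*\mid\|\phi\|\le1\}$ is compact and metrizable in the weak* topology. Let $(g_i)$ be a dense sequence in the space of continuous functions on $Y$. Put $\lambda_i=g_i^+/\|g_i^+\|_\infty$, with $\lambda_i=0$ if $g_i^+=0$.

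Given a nonzero continuous $g\ge0$, choose $i$ with $g-\frac12\|g\|_\infty\le g_i\le g$. Then
$$0\le g-g_i^+\le\tfrac12\|g\|_\infty,\qquad\|g_i^+\|_\infty\le\|g\|_\infty.$$
Iterating, we obtain $g=\sum_iz_i\lambda_i$ with $z\in\ell_1$ and $z\ge0$. In particular, this applies to $g(\phi)=\phi(u)$ for $u\in C$. Define
$$E=\Big\{(u,z)\in V\times\ell_1\ \Big|\ \phi(u)=\sum_iz_i\lambda_i(\phi)\text{ for all }\phi\in Y\Big\},$$
and put $G(u,z)=-z$ and $\pi(u,z)=u$. We have just shown that $C\subset\pi(\mathcal F)$. The reverse inclusion follows from the bipolar theorem.

Let $(u,z)$ be a local minimizer of $f\circ\pi$ on the convex cone $\mathcal F$. Then $\phi=Df(u)$ belongs to $C^*$ and $\phi(u)=0$. After rescaling $f$ we may assume that $\phi\in Y$. The sequence $\lambda=(\lambda_i(\phi))\in\ell_\infty$ is nonnegative, satisfies $\lambda(z)=\phi(u)=0$, and gives $\phi\circ\pi+\lambda\circ G=0$ on $E$. It is therefore a Lagrange multiplier. $\square$
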